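# Which Solution Does a Majorizing-Functions Method Select? A Complexity Dichotomy for Smooth φ-Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Pierro's majorizing-functions method associates with each φ-divergence a multiplicative algorithm for nonnegative linear systems. The EM algorithm, ISRA and SMART are examples. When there are many nonnegative solutions and no regularization term, SMART converges to the solution of maximum entropy, and it has been an open question which solution the EM algorithm selects. We consider all φ of class $C^3$ with positive second derivative. For every such φ that does not give SMART, we prove that approximating one component of the limit within $1/2$ is PSPACE-hard. This holds even if the starting image is constant, the data are consistent and the solutions form a line segment. The input consists of rational numbers written in binary, and the hard systems are very badly scaled.

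**Keywords:** Majorizing Functions, EM Algorithm, Maximum Entropy, Implicit Regularization, Computational Complexity.

## 1 Introduction

Multiplicative algorithms are widely used to reconstruct a nonnegative image $x\in\mathbb R^n$ from data $y\approx Ax$. Here $y\in\mathbb R^m$ is positive, and $A=(a_{ij})$ is a nonnegative matrix with nonzero rows $a_i$ and positive column sums $\sigma_j$. De Pierro [9] derived a whole family of such algorithms from one convexity inequality. In the case of a φ-divergence without regularization, the problem is

$$\min_{x\ge0}\ L(x)=\sum_{i=1}^m y_i\,\phi(\rho_i(x)),\qquad \rho_i(x)=\frac{\langle a_i,x\rangle}{y_i}.\tag{1}$$

We assume throughout that

$$\phi\in C^3(0,\infty),\qquad \phi''>0,\qquad \phi(1)=\phi'(1)=0.\tag{2}$$

At a positive iterate $x^k$, with $\rho^k_i=\rho_i(x^k)$, the method minimizes the majorizing function

$$\Phi(x,x^k)=\sum_{i,j}\frac{a_{ij}x_j^k}{\rho^k_i}\,\phi\Big(\rho_i^k\,\frac{x_j}{x_j^k}\Big).$$

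Its variables are separated, and the minimizer is given by

$$x_j^{k+1}=t_jx_j^k,\qquad\text{where}\quad \sum_{i=1}^m a_{ij}\,\phi'(t_j\rho_i^k)=0.\tag{3}$$

The best known cases are the following.

| $\phi(t)$ | $t_j$ | Algorithm |
|---|---|---|
| $t-1-\log t$ | $\sigma_j^{-1}\sum_i a_{ij}/\rho_i$ | Expectation Maximization (EM) |
| $(1-\sqrt t)^2$ | $\big(\sigma_j^{-1}\sum_i a_{ij}/\sqrt{\rho_i}\big)^2$ | Hellinger iteration |
| $(t-1)^2$ | $\sigma_j/\sum_i a_{ij}\rho_i$ | weighted Image Space Reconstruction Algorithm (ISRA) |
| $t\log t-t+1$ | $\prod_i\rho_i^{-a_{ij}/\sigma_j}$ | Simultaneous Multiplicative Algebraic Reconstruction Technique (SMART) |

The convergence theorem of [9] assumes that the minimizer is unique. Suppose instead that

$$F=\{x\ge0: Ax=y\}$$

has more than one point. Then $F$ is the set of minimizers of (1) for every φ, and the reconstruction depends on a choice made by the algorithm. For SMART this choice is known [7, 3]. Whenever $F\neq\emptyset$ and $x^0>0$, the iterates converge to the unique minimizer over $F$ of

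$$\sum_j\sigma_j\Big(x_j\log\frac{x_j}{x^0_j}-x_j+x_j^0\Big).\tag{4}$$

Thus SMART behaves as if it had a hidden regularization term. The EM algorithm and ISRA also converge without uniqueness [6, 17, 10], but their limits have not been identified. For EM this is a question of Byrne [4].

We ask for which φ the limit of (3) can be found without following the iteration, by a variational principle or in any other way. Under (2) we prove a dichotomy. Either (3) is SMART, or approximating a component of its limit within $1/2$ is PSPACE-hard for rational data written in binary. The hardness holds for the starting point $\mathbf 1=(1,\dots,1)$ and for systems with just one more unknown than equations. Unless P = PSPACE, it excludes every description of the limit that can be evaluated in polynomial time, including optimization problems whose objective depends on $A$ and $y$.

The closest negative results that we know concern other methods. Gunasekar, Lee, Soudry and Srebro [13] observed that natural gradient descent with finite steps need not reach the Bregman projection of its starting point. Vardi and Shamir [16] proved that no nontrivial function of the parameters describes the solution selected by gradient flow for a ReLU neuron. Such results leave open the possibility of an efficient rule that depends on the data. PSPACE-hardness is known for the equilibrium selected by the Lemke–Howson algorithm [12], for the path of the simplex method [11], and for online gradient descent with changing losses [5]. In our case a fixed smooth map is iterated to minimize a fixed convex function, and the whole solution set can be found by linear algebra.

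The proof builds a triangular linear system on which (3) evaluates a quantified Boolean formula while it converges. This part works for every φ. Four more variables record the answer, and they retain it unless the algorithm is SMART. We borrow three ideas. Making an algorithm enumerate all assignments along its path comes from Disser and Skutella [8]. Layered differential equations were used to simulate polynomial space by Kawamura [14]. Treating monomials as new variables of a Lotka–Volterra system is a classical device, see Brenig [2].

Section 2 describes the recording variables and Section 3 the evaluation of formulas. The dichotomy is proved in Section 4, and Section 5 discusses its scope.

## 2 The Majorizing-Functions Algorithm on Four Variables

The factor $t_j$ in (3) is a weighted mean of the numbers $1/\rho_i$, closely related to the entropic means of [1]. We need three elementary properties.

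**Proposition 1.** (i) Equation (3) has a unique positive root $t_j$. It lies between the smallest and the largest of the numbers $1/\rho_i$ with $a_{ij}>0$, and it is a $C^2$ function of $\rho$.

(ii) If all the $\rho_i$ lie in a compact interval $J\subset(0,\infty)$ and $a_{lj}>0$, then

$$|\log(t_j\rho_l)|\le C(\phi,J)\,\frac{\sum_{i\ne l}a_{ij}}{a_{lj}}\,\max_i|\rho_i-1|.$$

(iii) Multiplying column $j$ by $c>0$ and dividing $x^0_j$ by $c$ divides every $x_j^k$ by $c$ and leaves the other components unchanged.

**Proof.** Part (i) follows from $\phi''>0$, $\phi'(1)=0$ and the implicit function theorem. By (i), all the $t_j\rho_i$ lie in a compact subinterval of $(0,\infty)$ determined by $J$. On it, $|\phi'(s)|$ lies between two positive multiples of $|\log s|$. Moreover $|\log(t_j\rho_i)|\le2\max_{i'}|\log\rho_{i'}|$. Isolating the term $i=l$ in (3) gives (ii). The scaling in (iii) changes neither the $\rho_i$ nor the $t_j$. ■

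In particular the iterates are positive, and the boundary safeguard of [9] is never used.

For $0<\alpha<1$ and $r>0$, let $t(r)$ be the root of $\alpha\phi'(tr)+(1-\alpha)\phi'(t)=0$, and put

$$\mu(r)=\log t(r)+\alpha\log r.\tag{5}$$

This function compares the mean defined by φ with the geometric mean.

**Lemma 2.** The function $\mu$ is of class $C^2$, and $\mu(1)=\mu'(1)=0$. If φ is not a multiple of $t\log t-t+1$, there are rational $\alpha\in(0,1)$ and $r>1$ with $\mu(r)\ne0$.

**Proof.** We have $t(1)=1$, and implicit differentiation gives $t'(1)=-\alpha$. Suppose that $\mu(r)=0$ for all such rational pairs. By continuity,

$$\alpha\phi'(r^{1-\alpha})+(1-\alpha)\phi'(r^{-\alpha})=0$$

for all $\alpha\in(0,1)$ and $r>1$. The numbers $u=(1-\alpha)\log r>0$ and $v=-\alpha\log r<0$ are arbitrary, and the identity says that $\phi'(e^u)/u=\phi'(e^v)/v$. Hence $\phi'$ is a multiple of the logarithm. ■

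From now on we fix rational $\alpha\in(0,1)$ and $r>1$. The letter $C$ denotes constants that depend only on $\phi$, $\alpha$ and $r$. Let

$$B=(b_{ij})=\begin{pmatrix}1&\alpha&0&0\\0&1-\alpha&1-\alpha&0\\0&0&\alpha&1\end{pmatrix}.$$

The nonnegative solutions of $Bp=B\mathbf 1$ are

$$p(s)=(1-\alpha s,\ 1+s,\ 1-s,\ 1+\alpha s),\qquad -1\le s\le1.$$

For $p>0$ define

$$I(p)=\log\frac{p_2}{p_3}+\alpha\log\frac{p_4}{p_1}.$$

The function $I(p(s))$ is odd and strictly increasing, and

$$|I(p(s))|\le C-\log(1-|s|).\tag{6}$$

We run the algorithm on these four variables, with an input $\xi^k\in\mathbb R^3$ that will later come from other variables. Given $\gamma>0$, put $p^0=\mathbf 1$ and

$$w^k=\gamma B(p^k-\mathbf 1),\qquad \rho^k=\mathbf 1+w^k+\xi^k,\qquad p_j^{k+1}=t_jp_j^k,\qquad \sum_ib_{ij}\phi'(t_j\rho_i^k)=0.\tag{7}$$

**Lemma 3.** There is a rational $\gamma_0\in(0,1/100]$ such that the following holds for $0<\gamma\le\gamma_0$.

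(i) Suppose that

$$-\gamma\le\xi_i^k\le r\qquad(i=1,2,3)\tag{8}$$

for $k\le K$. Then $\rho^k\in[\frac12,r+2]^3$ and $|w^k|\le C\gamma$ for $k\le K$, and

$$\sum_{k\le K}|w^k|^2\le C\sum_{k\le K}|\xi^k|^2.$$

(ii) Let $\bar\xi^k$ equal $(r-1,0,0)$ for exactly $M\ge1$ values of $k$, and $0$ otherwise. Suppose that (8) holds for all $k$ and that $\sum_k|\xi^k-\bar\xi^k|^2\le\gamma M$. Then $p^k$ converges to a point $p(s)$ with $|s|<1$ and

$$|I(p(s))-M\mu(r)|\le C\sqrt\gamma\,M.\tag{9}$$

If $(r-1,0,0)$ is replaced by $(0,0,r-1)$, the same holds with $-\mu(r)$ in place of $\mu(r)$.

**Proof.** Let $b=\min(\alpha,1-\alpha)$. The row sums of $B$ are at most $2$, so $\rho_i^k\ge1-3\gamma+\gamma bp_j^k$ whenever $b_{ij}>0$. By Proposition 1(i),

$$p_j^{k+1}\le\frac{p_j^k}{1-3\gamma+\gamma bp_j^k}.$$

The right side is increasing in $p_j^k$ and fixes the point $3/b$. Thus $p_j^k\le3/b$, which gives the pointwise bounds in (i) when $\gamma_0$ is small.

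The column sums of $B$ are $1$. By Taylor's formula, both $t_j-1$ and $\log t_j$ equal

$$-\big(B^T(\rho^k-\mathbf 1)\big)_j+O(|\rho^k-\mathbf 1|^2).$$

For $U(p)=\sum_j(p_j-1-\log p_j)$ it follows that

$$\gamma\,[U(p^{k+1})-U(p^k)]\le-\langle w^k,w^k+\xi^k\rangle+C\gamma\,(|w^k|^2+|\xi^k|^2).$$

We sum over $k\le K$ and use $U\ge0=U(p^0)$. For small $\gamma_0$ we obtain

$$\sum|w^k|^2\le2\sum|w^k|\,|\xi^k|+C\gamma\sum|\xi^k|^2.\tag{10}$$

Since $2|w||\xi|\le\frac12|w|^2+2|\xi|^2$, this proves (i).

In case (ii) we have $\sum|\xi^k|^2\le CM$ and, because $|w^k|\le C\gamma$,

$$2\sum|w^k||\xi^k|\le C\gamma M+\tfrac12\sum|w^k|^2+2\sum|\xi^k-\bar\xi^k|^2.$$

So (10) gives $\sum_k|w^k|^2\le C\gamma M$, and therefore

$$\sum_k|\rho^k-\mathbf 1-\bar\xi^k|^2\le C\gamma M.\tag{11}$$

Now $t_1=1/\rho_1$ and $t_4=1/\rho_3$, while (5) gives

$$\log t_2=-\alpha\log\rho_1-(1-\alpha)\log\rho_2+\mu(\rho_1/\rho_2).$$

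The same formula holds for $t_3$ with $\rho_3$ in place of $\rho_1$. Consequently

$$I(p^{k+1})-I(p^k)=\mu(\rho^k_1/\rho^k_2)-\mu(\rho^k_3/\rho^k_2).\tag{12}$$

If $\bar\xi^k\ne0$, the right side differs from $\mu(r)$ by at most $C|\rho^k-\mathbf 1-\bar\xi^k|$. If $\bar\xi^k=0$, its absolute value is at most $C|\rho^k-\mathbf 1|^2$, by Lemma 2. By (11) and the Cauchy–Schwarz inequality, $I(p^k)$ converges to a number within $C\sqrt\gamma M$ of $M\mu(r)$.

The sequence $p^k$ is bounded and $w^k\to0$, so every limit point has the form $p(s)$. The values $s=\pm1$ are impossible because $I(p^k)$ is bounded. Since $I(p(s))$ is strictly increasing, there is only one limit point. The last assertion follows by symmetry. ■

For SMART the right side of (12) vanishes identically. This is the only point of the construction at which SMART differs from the other algorithms.

## 3 Simulation Results

We now produce the input of Lemma 3, first in continuous time $\tau\ge0$. We write $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_\infty$ for the usual norms on $[0,\infty)$, and

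$$\|f\|=\max(\|f\|_2,\|f\|_\infty).$$

A *program* is a list of functions $f_1,\dots,f_N:[0,\infty)\to[-\frac14,2r]$. The first is

$$f_1(\tau)=\frac1{5e^\tau-1},\qquad\text{so that}\quad \dot f_1=-(1+f_1)f_1.$$

Each later $f_j$ is obtained from earlier functions $f_l,f_{l'}$ by one of three rules:

- (R1) $f_j=-\kappa f_l-\kappa'f_{l'}$, with rational $\kappa,\kappa'\ge0$;
- (R2) $1+f_j=(1+f_l)^2$;
- (R3) $\dot f_j=-\lambda(1+f_j)(f_j+f_l)$ and $f_j(0)=0$, with rational $\lambda\ge1$.

The *size* of the program is $N$ plus the binary length of its constants and of the numbers $f_j(0)$.

Call a function $g:[0,\infty)\to[0,1]$ *available* if $g/4$ is in the list. Each of the following two operations costs a bounded number of rules.

First, we can apply to available functions a fixed rational polynomial without constant term, provided that the result has values in $[0,1]$. Indeed, repeated use of (R1) gives linear combinations with arbitrary signs. Rule (R2) gives $2f+f^2$, hence squares, hence products. Rescaling by (R1) keeps the intermediate functions in $[-\frac14,\frac14]$.

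Second, let $g$ be available and let $\delta\in(0,\frac14]$ be rational. Applying (R3) to $-\delta g$ and rescaling makes available the solution of

$$\dot z=\lambda(1+\delta z)(g-z),\qquad z(0)=0,\tag{13}$$

which stays in $[0,1]$. This solution is close to a moving average of $g$. Put

$$H_\lambda g(\tau)=\int_0^\tau\lambda e^{-\lambda(\tau-s)}g(s)\,ds.$$

The operator $H_\lambda$ does not increase $\|\cdot\|_1$. Integrating $\frac d{d\tau}\log(1+\delta z)=\lambda\delta(g-z)$ shows that $\|z\|_1\le\|g\|_1$. Hence

$$z=H_\lambda\big(g+\delta z(g-z)\big),\qquad \|z-H_\lambda g\|_1\le\delta\|g\|_1.\tag{14}$$

Write $4f_1=\sin^2\vartheta$, where $\vartheta(\tau)$ decreases from $\pi/2$ to $0$. Let $W$ be the interval of times at which $\pi/8<\vartheta<3\pi/8$, and let $\beta_0$ be its indicator function. A direct calculation gives $[0.2,1.7]\subset W\subset[0,2]$.

Consider a quantified Boolean formula

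$$\Psi=Q_1Z_1\cdots Q_\nu Z_\nu\ \psi(Z_1,\dots,Z_\nu),\qquad Q_i\in\{\forall,\exists\},$$

where $\psi$ is a conjunction of $q\ge1$ clauses with three literals each. Computing its truth value $\chi\in\{0,1\}$ is PSPACE-complete [15].

**Lemma 4.** Fix $\eta>0$. From Ψ one can construct in polynomial time a program with two available functions $g^+,g^-$ such that

$$\|g^+-\chi\beta_0\|_1\le\eta,\qquad\|g^--(1-\chi)\beta_0\|_1\le\eta.\tag{15}$$

**Proof.** We represent the Boolean variables by square waves of rapidly increasing frequencies, and remove the quantifiers by averaging. Let $\delta=2^{-D}$, where $D\ge4$ is chosen at the end. For $0\le i\le\nu$ let $\omega_i=2\delta^{-2i}$, and let $\beta_i$ be the indicator function of $\{\sin^2(\omega_i\vartheta)>\frac12\}$. This agrees with the definition of $\beta_0$. The function $\beta_i$ has $\omega_i$ jumps.

The weight

$$\Big|\frac{d\tau}{d\vartheta}\Big|=\frac{2\cot\vartheta}{1+\frac14\sin^2\vartheta}$$

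is monotone, and it is bounded for $\tau\le2$. As a function of $\vartheta$, $\beta_i-\frac12$ has period $\pi/\omega_i$ and mean zero. The second mean value theorem therefore gives

$$\Big|\int_J(\beta_i-\tfrac12)\,d\tau\Big|\le\frac C{\omega_i}\qquad\text{for every interval }J\subset[0,2].\tag{16}$$

*The variables.* The polynomial $4s(1-s)$ sends $\sin^2u$ to $\sin^22u$. Applying it $1+2D\nu$ times makes all the functions $\sin^2(\omega_i\vartheta)$ available.

The polynomial $P(s)=3s^2-2s^3$ maps $[0,1]$ to itself and satisfies $P(1-s)=1-P(s)$. Moreover $P(s)\le\frac58s$ on $[0,\frac14]$, and $\frac12-P(s)\ge\frac{11}8(\frac12-s)$ on $[\frac14,\frac12]$. So an iterate $P^*$ of order $O(D)$ satisfies $P^*(s)\le\delta s$ on $[0,\frac12-\delta]$. Put $\tilde\beta_i=P^*(\sin^2(\omega_i\vartheta))$.

The set of $\tau\le2$ where $|\sin^2(\omega_i\vartheta)-\frac12|<\delta$ has measure at most $C\delta$. For $\tau\ge2$ we have $\sin^22\vartheta<0.4$, and thus $\tilde\beta_0\le16\delta f_1$. Therefore

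$$\int_0^2|\tilde\beta_i-\beta_i|\,d\tau\le C\delta,\qquad\|\tilde\beta_0-\beta_0\|_1\le C\delta.\tag{17}$$

*The clauses.* Let $\psi_i(Z_1,\dots,Z_i)$ be the truth value obtained by quantifying the last $\nu-i$ variables, and put

$$v_i=\beta_0\,\psi_i(\beta_1,\dots,\beta_i).$$

Thus $v_0=\chi\beta_0$. We construct available functions $V_\nu,\dots,V_0$ and estimate the errors $E_i=\|V_i-v_i\|_1$.

Represent the literals $Z_i$ and $\neg Z_i$ by $\tilde\beta_i$ and $1-\tilde\beta_i$. Starting from $\tilde\beta_0$, multiply for each clause by $1-(1-u_1)(1-u_2)(1-u_3)$, where $u_1,u_2,u_3$ represent its literals. Each multiplication is one of finitely many polynomials without constant term in available functions. The result $V_\nu$ satisfies $E_\nu\le Cq\delta$, by (17).

*The quantifiers.* Suppose that $V_i$ has been constructed, with $i\ge1$. Write

$$v_i=\bar v+\hat v\,(\beta_i-\tfrac12),$$

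where $\bar v$ and $\hat v$ are the average and the difference of the two values obtained by putting $\beta_i=1$ and $\beta_i=0$. Both are step functions bounded by $1$ that vanish outside $W$. Their jumps lie among the at most $2\omega_{i-1}$ jumps of $\beta_0,\dots,\beta_{i-1}$.

Take $\lambda=\omega_{i-1}/\delta=\delta\omega_i$. Each jump contributes at most $1/\lambda$ to $\|H_\lambda\bar v-\bar v\|_1$, so this norm is at most $2\delta$.

Next let $J\subset W$ be an interval between consecutive jumps, and let $g_J$ equal $\hat v(\beta_i-\frac12)$ on $J$ and $0$ elsewhere. By (16) and integration by parts, $|H_\lambda g_J|\le C\lambda/\omega_i=C\delta$. The function $H_\lambda g_J$ vanishes before $J$ and decays exponentially with rate $\lambda$ after $J$. Hence $\|H_\lambda g_J\|_1\le C\delta(|J|+1/\lambda)$. Summing over $J$, we conclude that

$$\|H_\lambda v_i-\bar v\|_1\le C\delta.$$

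Let $z$ solve (13) with $g=V_i$. Since $\|V_i\|_1\le2+E_i$, (14) gives $\|z-\bar v\|_1\le2E_i+C\delta$. Put $V_{i-1}=\Theta(z)$, where

$$\Theta(s)=s(2s-1)^2\ \text{ if }Q_i=\forall,\qquad \Theta(s)=1-(1-s)(2s-1)^2\ \text{ if }Q_i=\exists.$$

Both polynomials map $[0,1]$ to itself with Lipschitz constant $5$, and both fix $0$ and $1$. At $\frac12$ the first equals $0$ and the second equals $1$. Thus $\Theta(\bar v)=v_{i-1}$, and

$$E_{i-1}\le10E_i+C\delta.$$

It follows that $E_0\le C10^\nu q\delta$. For a suitable $D=O(\nu+\log q+1)$, the functions $g^+=\tilde\beta_0V_0$ and $g^-=\tilde\beta_0-g^+$ satisfy (15). The number of rules and the lengths of their constants are polynomial. Finally, apart from the bounded number of functions used to obtain $\sin^22\vartheta$, all functions of the program vanish at $\tau=0$. ■

Next we replace programs by differential equations of the kind that (3) approximates. In what follows, Γ denotes quantities bounded by $2$ raised to a fixed polynomial in the size of the input. The polynomial may depend on $\phi,\alpha,r,\gamma,\eta$. Note that $\Gamma^N$ is again such a quantity.

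**Lemma 5.** Fix $\eta\in(0,1/100]$. From a program one can construct in polynomial time rational numbers $c_{jl}\ge0$, for $1\le l\le j\le N$, with $c_{jj}>0$ and with the following property. The solution of

$$\dot X_j=-X_j\,\ell_j(X),\qquad \ell_j(X)=\sum_{l\le j}c_{jl}(X_l-1),\qquad X_j(0)=1+f_j(0)\tag{18}$$

exists for all $\tau\ge0$ and satisfies

$$\|X_j-1-f_j\|\le\eta,\qquad \|X_j-1\|+\|\dot X_j\|\le\Gamma.$$

**Proof.** Suppose that $\dot e=-b(\tau)e+g$, $e(0)=0$ and $b\ge b_0>0$. Then $|e|$ is bounded by the convolution of $|g|$ with $\exp(-b_0\tau)$. Young's inequality gives

$$\|e\|\le\frac{\|g\|}{b_0},\qquad\|e\|_1\le\frac{\|g\|_1}{b_0},\qquad\text{and, if }b_0\le1,\quad\|e\|\le\frac{\|g\|_1}{\sqrt{b_0}}.\tag{19}$$

The same estimates hold on every interval $[0,T]$.

We first note that $\|f_j\|_1+\|\dot f_j\|\le\Gamma$, by induction on $j$. Rule (R1) is linear. Rule (R2) gives $|f_j|\le C|f_l|$ and $|\dot f_j|\le C|\dot f_l|$. For (R3), (19) gives $\|f_j\|_1\le C\|f_l\|_1$, and $|\dot f_j|\le C\lambda(|f_j|+|f_l|)$. Here we also use $\|f\|_2^2\le\|f\|_1\|f\|_\infty$.

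Let Λ be a large integer. Put $\ell_1=X_1-1$, and according to the rule that defines $f_j$ put

$$\begin{aligned}
\text{(R1)}\quad&\ell_j=\Lambda\,[(X_j-1)+\kappa(X_l-1)+\kappa'(X_{l'}-1)],\\
\text{(R2)}\quad&\ell_j=2\ell_l+\Lambda^{-2}(X_j-1),\\
\text{(R3)}\quad&\ell_j=\lambda\,[(X_j-1)+(X_l-1)].
\end{aligned}$$

Let $e_j=\log X_j-\log(1+f_j)$, so that $e_1\equiv0$ and $e_j(0)=0$. We work on an interval $[0,T]$ on which all $|e_j|\le\frac14$. There $X_j-1-f_j=m_je_j$ with $\frac12\le m_j(\tau)\le C$.

In case (R1),

$$\dot e_j=-\Lambda m_je_j-\Lambda(\kappa m_le_l+\kappa'm_{l'}e_{l'})-\frac{\dot f_j}{1+f_j},$$

so $\|e_j\|\le\Gamma(\|e_l\|+\|e_{l'}\|+1/\Lambda)$.

In case (R2), the function $e=e_j-2e_l$ satisfies

$$\dot e=-\Lambda^{-2}(m_je+2m_je_l+f_j).$$

We apply the first estimate of (19) to the forcing term containing $e_l$, and the third to the term containing $f_j$. This gives $\|e_j\|\le C\|e_l\|+\Gamma/\Lambda$.

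In case (R3), $\dot e_j=-\lambda m_je_j-\lambda m_le_l$, so $\|e_j\|\le C\|e_l\|$.

By induction, $\|e_j\|\le\Gamma/\Lambda$ for all $j$, with Γ independent of Λ and $T$. An integer Λ of polynomial length makes this bound smaller than both $\frac14$ and $\eta/C$. By continuity, the solution and the bound then extend to $[0,\infty)$. The last estimate of the lemma follows from $\|f_j\|\le\Gamma$ and (18). ■

## 4 Complexity Results

Fix rational numbers $0<\eta\le\gamma\le\gamma_0$. Given Ψ, take the program of Lemma 4 and extend it by (R1) so that its last two functions are

$$f_{N-1}=2(r-1)g^+,\qquad f_N=2(r-1)g^-.$$

Let $c_{jl}$ and $X$ be given by Lemma 5, and put $X_0\equiv1$. Let $h$ be a small power of $\frac12$. Below, Γ never depends on $h$.

Our linear system has the $N+5$ unknowns $x_0,\dots,x_N,p_1,\dots,p_4$. We define $N+4$ linear forms by

$$\begin{aligned}
\rho_0&=x_0,\\
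\rho_j&=x_0+h\sum_{l=1}^jc_{jl}(x_l-x_0)\qquad(1\le j\le N),\\
(\rho_{N+1},\rho_{N+2},\rho_{N+3})&=x_0\mathbf 1+\gamma B(p-x_0\mathbf 1)+\tfrac12(x_{N-1}-x_0,\ 0,\ x_N-x_0).
\end{aligned}\tag{20}$$

For $h\le1/\Gamma$, each form has nonnegative coefficients with sum $1$. The data and the matrix are defined by

$$y_i=h^{4\min(i,N+1)},\qquad \langle a_i,(x,p)\rangle=y_i\rho_i\qquad(0\le i\le N+3).\tag{21}$$

The matrix has full row rank, and $F$ is the segment of points $(\mathbf 1,p(s))$, $|s|\le1$. We start (3) from $x_j^0=X_j(0)$ and $p^0=\mathbf 1$.

The last four columns of $A$ consist of a multiple of $B$ and zeros. So $p^k$ follows (7) exactly, with

$$\xi^k=(x_0^k-1)(\mathbf 1-\gamma B\mathbf 1)+\tfrac12(x^k_{N-1}-x^k_0,\ 0,\ x^k_N-x^k_0).\tag{22}$$

The weights (21) make the diagonal entry dominant in each of the other columns. We show that, as a result, the remaining variables follow (18) for all time, whatever φ is. We identify a sequence $(u^k)$ with the step function equal to $u^k$ on $[kh,(k+1)h)$.

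**Proposition 6.** There is a bound Γ such that, for $h\le1/\Gamma$, condition (8) holds for all $k$ and

$$\|x_j-X_j\|\le C\sqrt h\qquad(0\le j\le N).$$

**Proof.** Let $X_j^h$ be the sequence $X_j(kh)$. By Lemma 5,

$$\|X_j^h-X_j\|\le h\|\dot X_j\|\le\Gamma h.\tag{23}$$

Integrating (18) over one step therefore gives, for $j\ge1$,

$$\log X_j((k+1)h)=\log X_j(kh)-h\ell_j(X(kh))+\zeta_j^k,\qquad\|\zeta_j\|\le\Gamma h^2.\tag{24}$$

Put $e_j^k=\log x_j^k-\log X_j(kh)$, and let $\|\cdot\|_K$ be the norm of a sequence truncated after the index $K$. We prove by induction on $K$ that

$$\|e_j\|_K\le\sqrt h\qquad(0\le j\le N).\tag{25}$$

All bounds below are independent of $K$. For $K=0$ the left side is zero.

Assume (25). For $k\le K$ and small $h$ we can write

$$x_j^k-X_j(kh)=m_j^ke_j^k,\qquad \tfrac12\le m_j^k\le C,$$

and so $\|x_j-1\|_K\le\Gamma$. Both $X_{N-1}-1$ and $X_N-1$ lie in $[-\eta,2(r-1)+\eta]$. Hence (22) gives

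$$-\tfrac\eta2-C\sqrt h\le\xi_i^k\le r-1+\tfrac\eta2+C\sqrt h,$$

and (8) holds for $k\le K$. We use (20) for the first $N+1$ rows and Lemma 3(i) for the last three. It follows that all $\rho_i^k$ with $k\le K$ lie in $[\frac12,r+2]$, and that $\|\rho_i-1\|_K\le\Gamma$.

The diagonal entries are $a_{00}=1$ and $a_{jj}=h^{4j+1}c_{jj}$ for $1\le j\le N$, where $1/c_{jj}\le\Gamma$. Every other entry of the column of $x_j$ is at most $h^{4j+4}$. By Proposition 1(ii),

$$\log x_j^{k+1}=\log x_j^k-\log\rho_j^k+\varepsilon_j^k,\qquad\|\varepsilon_j\|_K\le\Gamma h^3.\tag{26}$$

For $j=0$ this says that $e_0^{k+1}=\varepsilon_0^k$, so $\|e_0\|_{K+1}\le\Gamma h^3$. For $1\le j\le N$ we have

$$\rho_j-1=h\ell_j(x)+\Big(1-h\sum_lc_{jl}\Big)(x_0-1).$$

Thus $\|\rho_j-1\|_K\le\Gamma h$ and $\|\log\rho_j-h\ell_j(x)\|_K\le\Gamma h^2$. Subtracting (24) from (26), we get

$$e_j^{k+1}=(1-hc_{jj}m_j^k)\,e_j^k-h\sum_{l=1}^{j-1}c_{jl}m_l^ke_l^k+d_j^k,\qquad\|d_j\|_K\le\Gamma h^2.$$

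For small $h$ the factor of $e_j^k$ lies in $[0,1-hc_{jj}/2]$. The discrete form of Young's inequality gives

$$\|e_j\|_{K+1}\le\frac2{hc_{jj}}\Big(\Gamma h\sum_{l=1}^{j-1}\|e_l\|_{K+1}+\Gamma h^2\Big).$$

By induction on $j$, $\|e_j\|_{K+1}\le\Gamma h$. This is at most $\sqrt h$ when $h\le\Gamma^{-2}$, which proves (25) for $K+1$. The proposition follows from (23) and (25). ■

**Theorem 7.** Let φ satisfy (2), and let the algorithm (3) start from $\mathbf 1$.

(i) Suppose that φ is a multiple of $t\log t-t+1$. For rational $A$ and $y$ such that $F$ is a segment containing a positive vector, the limit can be computed within $2^{-d}$ in time polynomial in $d$ and the binary length of $A$ and $y$.

(ii) Suppose that φ is not such a multiple. Given a quantified Boolean formula Ψ and an integer $d\ge1$, one can construct a nonnegative rational $m\times(m+1)$ matrix $A$ of rank $m$, a positive rational vector $y$ and an index $j$, in time polynomial in $d$ and the length of Ψ, such that:

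- $F$ is a segment containing a positive vector, and $x_j$ ranges over $[0,2]$ on $F$;
- the iterates converge to a point $x^\infty\in F$;
- $x_j^\infty>2-2^{-d}$ if Ψ is true, and $x_j^\infty<2^{-d}$ if Ψ is false.

In particular, approximating a component of the limit within $\frac12$ is PSPACE-hard.

**Proof.** (i) The limit minimizes (4) on $F$. Linear algebra gives a rational parametrization $F=\{u+sv:0\le s\le1\}$. The derivative of (4) with respect to $s$ is $\sum_j\sigma_jv_j\log(u_j+sv_j)$, and the second derivative is at least $1/\Gamma$. We apply bisection, evaluating the logarithms to polynomially many digits. If the derivative is too small for its sign to be determined, the bound on the second derivative shows that the required accuracy has been reached.

(ii) Choose $\alpha$ and $r$ by Lemma 2. Choose $\gamma\le\gamma_0$ so that the constant in (9) satisfies $C\sqrt\gamma\le\frac12|\mu(r)|$. Consider the system (20)–(21), with $\eta\le\gamma$ still to be fixed, and put

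$$\bar\xi^k=(r-1)\,\beta_0(kh)\,(\chi,\ 0,\ 1-\chi).$$

This vector is nonzero for $M\ge1/h$ values of $k$, because $W\supset[0.2,1.7]$. By (22), Lemma 5 and Proposition 6,

$$\|\xi-(r-1)(g^+,0,g^-)\|_2\le C(\eta+\sqrt h).$$

The two differences in (15) are bounded by $1$, so their squared $L^2$ norms are at most $\eta$. Sampling changes $\beta_0$ on a set of measure at most $2h$. Hence

$$h\sum_k|\xi^k-\bar\xi^k|^2\le C(\eta+h).$$

Fix $\eta$ so that $2C\eta\le\gamma$, and take $h\le\eta$. Then $\sum_k|\xi^k-\bar\xi^k|^2\le\gamma M$, and Lemma 3(ii) applies.

Thus $p^k\to p(s)$, where $s$ has the sign of $(2\chi-1)\mu(r)$ and $|I(p(s))|\ge|\mu(r)|/(2h)$. By (6),

$$1-|s|\le C\exp\big(-|\mu(r)|/(2h)\big).$$

A number $h$ of polynomial length makes this smaller than $2^{-d}$ and satisfies all the earlier requirements. The other components converge to $1$, since their differences from $1$ are square summable by Lemma 5 and Proposition 6.

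Let $j$ be the index of $p_2$ if $\mu(r)>0$, and the index of $p_3$ if $\mu(r)<0$. Finally, use Proposition 1(iii) to turn the starting point into $\mathbf 1$. This leaves $p$ unchanged.

The construction depends on φ only through finitely many fixed rational constants and polynomial bounds, so it never has to evaluate φ. ■

We note two consequences of the construction. The first involves no assumption from complexity theory.

**Corollary 8.** Let φ satisfy (2) and not be a multiple of $t\log t-t+1$. Then there are two systems with the same $y$, the same column sums and the same set $F$, for which the iterates from $\mathbf 1$ converge to different points. Hence no function determined by the starting point, $y$ and the column sums always has the limit as its unique minimizer over $F$.

**Proof.** Exchange $x_{N-1}$ and $x_N$ in the last line of (20). This preserves $y$, $F$ and the column sums. It amounts to exchanging two rows and reversing the order of $p_1,\dots,p_4$, so it replaces the limit $p(s)$ by $p(-s)$. ■

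The second shows that the tractability of SMART does not extend from its limit to its iterates.

**Corollary 9.** For every φ satisfying (2), the following problem is PSPACE-hard. Given rational $A$ and $y$ with $F\ne\emptyset$, an index $j$ and an integer $k$ written in binary, distinguish $x_j^k>1.1$ from $x_j^k<1.03$, where $x^0=\mathbf 1$.

**Proof.** Proposition 6 does not use $\mu(r)\ne0$. Take $\alpha=\frac12$, $r=2$ and $\eta=\gamma=\gamma_0$. Before adding the last two functions to the program, make available the solution $z$ of (13) with $g=g^+$, $\lambda=1$ and $\delta=\eta$. By (14) and (15),

$$\Big|z(2)-\chi\int_We^{\tau-2}\,d\tau\Big|\le2\eta,$$

and the integral exceeds $\frac12$. Let $f_j=z/4$ and $k=2/h$. Then $x_j^k$ is within $\eta+C\sqrt h$ of $1+z(2)/4$. Since $\eta\le1/100$, this separates the two values of $\chi$ as stated when $h$ is small. We have $x_j^0=1$, so rescaling the starting point does not affect this component. ■

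## 5 Concluding Remarks

We have shown that, among the φ-divergence algorithms satisfying (2), only SMART has a limit that can be predicted in polynomial time, unless P = PSPACE. The uniqueness hypothesis of [9] therefore matters for more than convergence. With it, the reconstruction is determined by a convex program. Without it, the reconstruction can depend on the whole course of the iteration.

The result also applies to the customary forms of the algorithms. Clearing denominators makes $A$ and the Poisson counts $y$ integers. The numbers $y_i$ in (21) are rational squares, and dividing the $i$-th equation by $\sqrt{y_i}$ gives hard instances for unweighted ISRA. By Proposition 1(iii) we may also normalize the column sums instead of the starting point. The answer is then given by comparing $p_2$ with $p_3$, whose columns have equal sums.

Our theorem concerns exact arithmetic and the worst case. The ratios between nonzero entries of our matrices are exponentially large, and we make no claim about the matrices of actual scanners. Two questions remain open: whether hardness persists for matrices with entries in $\{0,1\}$, and whether the limit of the EM algorithm can always be approximated in polynomial space.
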